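# Limits on Stabilizing Transmission Intervals under Large Delays and Linear Estimators at the Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolić and Hirche certify Maximally Allowable Transmission Intervals (MATIs) that may be shorter than the communication delay, and they prolong these intervals with model-based estimators. We determine how far this can go on an actuator link with constant delay $d$ and unpredictable transmission instants. The plant is linear and has a mode with growth rate $\lambda>0$. The estimator is linear, time-invariant and of order $n$. It may contain a term with delay $d$, provided that its undelayed part has no exponentially growing mode. For large $d$, no causal controller achieves a MATI above $1000\,n\lambda^{-1}e^{-\lambda d/n}$, even with exact state measurements and immediate acknowledgments. For stabilizable plants without internal delays, the exponent given by the fastest mode is attained. For scalar plants and estimators whose undelayed part has no exponentially growing mode, the optimal MATI is asymptotic to $4((n+1)!/2)^{1/n}\lambda^{-1}e^{-\lambda d/n}$ as $d\to\infty$. Unstable delay-free estimators can improve this constant by a factor of at most two.

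## 1 Introduction

In a Networked Control System (NCS), commands reach the actuator late and at instants that the controller does not choose. The MATI measures how sparse these instants may be. It is usually estimated by designing a controller for continuous communication and treating the network as a perturbation [2, 3, 4]. Tolić and Hirche [1] extend this approach to plants and controllers with delayed dynamics and to delays that exceed the transmission intervals. They also replace the Zero-Order Hold (ZOH) by a model-based estimator (see also [5]), and report that this pays off especially for large delays. Other analyses of large delays appear in [6, 7, 8].

These analyses give sufficient conditions for a given design. When the certified MATI is small, they do not tell us whether to blame the analysis, the controller or the estimator. In this article we optimize over all three. We consider linear plants with a single actuator link, so the resulting barrier applies to any general theory that includes such loops.

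The closest limitations known to us concern other timing uncertainties. Middleton and Miller [9] bound the delay margin of unstable plants under Linear Time-Invariant (LTI) control, and time-varying controllers escape their bound [10]. Wakaiki, Okano and Hespanha [11] show that the sensor clock offset tolerated by LTI controllers decays exponentially in the update period. Okano et al. [12] bound the tolerable offset for scalar plants and all causal controllers. Ranade and Sahai [13] study the limits imposed by an uncertain actuation gain, and our proof extracts such an uncertainty from the transmission instants. We are not aware of an earlier bound, valid for all controllers, that relates the MATI to the delay and the estimator order.

We contribute: a) an instability criterion for all causal controllers and the estimators of Assumption 1 below; b) the optimal exponent $\lambda/n$ for stabilizable plants without internal delays; c) the exact asymptotic constant for scalar plants and estimators whose undelayed part has no exponentially growing mode; and d) the least order, within Assumption 1, that maintains a given MATI for a scalar plant. In particular, for a scalar plant with ZOH and no disturbance, the MATI certified by [1] can be improved asymptotically by a factor of $4e$ and no more.

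Section 2 fixes the notation and Section 3 poses the problem. Section 4 states the results, Section 5 evaluates them on an example, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_I$ for the $\mathcal L_2$-norm on an interval $I$, and $\partial$ for $\mathrm d/\mathrm dt$. The Chebyshev polynomial of degree $n$ is $T_n$. A function $f$ is *subexponential* if $\sup_{t\ge0}e^{-\kappa t}\|f(t)\|<\infty$ for every $\kappa>0$.

For a sequence $a=(a_k)_{k\ge0}$ and $\theta>1$, let $(Sa)_k=a_{k+1}$ and $\|a\|_\theta=\sum_k\theta^k|a_k|$. Since $\|Sa\|_\theta\le\theta^{-1}\|a\|_\theta$, we have

$$\|(S-\mu)a\|_\theta\ge(|\mu|-\theta^{-1})\|a\|_\theta\qquad\text{whenever }\|a\|_\theta<\infty.\tag{1}$$

### 2.2 Impulsive Delayed Systems

We use the stability notions of [1]. Consider a system with state $\chi$, and let $\|\chi_t\|$ be the supremum of $\|\chi\|$ over the delay window ending at $t$. Initial histories are piecewise continuous.

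The system is Uniformly Globally Exponentially Stable (UGES) if its unforced solutions satisfy $\|\chi(t)\|\le ce^{-\kappa(t-t_0)}\|\chi_{t_0}\|$ for some $c,\kappa>0$. It is $\mathcal L_p$-stable with bias if, on every $[t_0,t]$, the $\mathcal L_p$-norm of $\chi$ is bounded by a fixed linear combination of $\|\chi_{t_0}\|$, the $\mathcal L_p$-norm of the disturbance and the $\mathcal L_p$-norm of a constant.

## 3 Problem Formulation

Consider the plant

$$\dot x(t)=Ax(t)+A_1x(t-d_p)+BC\hat u(t)+\omega(t).\tag{2}$$

We assume that it has a characteristic root $\lambda_0$, that is, $\det(\lambda_0I-A-e^{-\lambda_0d_p}A_1)=0$, with $\lambda:=\operatorname{Re}\lambda_0>0$. The *scalar plant* is $\dot x=\lambda x+C\hat u+\omega$.

The controller output $u$ crosses a link with delay $d>0$ and resets an estimator at the actuator:

$$\hat u(t_i^+)=u(t_i-d)+\nu(t_i)\quad(t_i\in\mathcal T),\qquad \dot{\hat u}(t)=F\hat u(t)+G\hat u(t-d)\quad(t\notin\mathcal T).\tag{3}$$

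Here $\nu$ is bounded noise. The set $\mathcal T=\{t_1,t_2,\dots\}$ is *$\tau$-admissible* if $\varepsilon\le t_{i+1}-t_i\le\tau$ for all $i\ge0$ and some $\varepsilon>0$. Every transmission refreshes all of $\hat u$.

The designer chooses the dimension of $u$ and the real matrices $(C,F,G)$. Let

$$P(s)=\prod_{i=1}^n(s-f_i)$$

be the minimal polynomial of $F$. We call $n$ the *order* of the estimator. It is at most the number of entries in a packet. The estimator is *delay-free* if $G=0$. It is *nonexpanding* if $\operatorname{Re}f_i\le0$ for all $i$, which places no condition on $G$.

**Assumption 1.** The estimator is delay-free or nonexpanding.

The ZOH has $F=G=0$ and order one. The constant-delay estimator in [1, Section 5] has the form (3) with $F=0$, so it is nonexpanding and also has order one. The *polynomial estimator* of order $n$ has $G=0$ and a chain of $n$ integrators for each plant input. Between transmissions it applies a polynomial of degree at most $n-1$.

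A *causal controller* starts at $t_0=0$ with $u=0$ on $[-d,0)$. It sets $u(t)$ by an arbitrary deterministic rule from $t$ and the histories of $x$, $\hat u$ and $\mathcal T$ up to time $t$. It *tolerates* $\tau$ if, for $\omega=\nu=0$, the signal $(x,u,\hat u)$ is bounded for all initial histories of $(x,\hat u)$ and every $\tau$-admissible $\mathcal T$. For a given plant, delay and estimator, let $\overline\tau$ be the supremum of the values of $\tau$ tolerated by some causal controller.

**Problem 1.** Determine $\overline\tau$ for large $d$, and maximize it over the estimators of order $n$.

**Remark 1.** Boundedness is a deliberately weak requirement. For a controller of the form in [1], with state $x_c$ and maps of linear growth, $X=(x,x_c)$ satisfies

$$\|\dot X(t)\|\le c\Big(\sup_{s\le t}\|X(s)\|+\|\hat u(t)-u(t-d)\|\Big).$$

If $X$ and $\hat u-u(\cdot-d)$ lie in $\mathcal L_p$, averaging over windows of length $1/(2c)$ shows that $X$ is bounded, and then so are $u$ and $\hat u$. Upper bounds on $\overline\tau$ therefore apply to $\mathcal L_p$-stability of such loops. They also apply with any causal sensor link, which can be regarded as part of the controller.

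## 4 Methodology

The idea is as follows. An estimator of order $n$ can hide the choice of transmission instants from the plant only up to a relative error of order $\tau^n$. The unstable mode amplifies this error by $e^{\lambda d}$ before a correction arrives, and the correction suffers the same relative error. The results below make this precise.

### 4.1 An Instability Criterion for All Causal Controllers

Fix an integer $N\ge n+1$ and a real polynomial $E$ of degree at most $N-n-1$ with $E(1)\ne0$. Put $h=\tau/N$ and $\mu_i=e^{(f_i-\lambda_0)h}$. Define

$$\alpha(S)=E(S)(S-1)\prod_{i=1}^n(S-\mu_i)=\sum_{j=0}^N\alpha_jS^j$$

and

$$\eta=\frac{|E(1)|\prod_{i=1}^n\max\{|1-\mu_i|,\ |\mu_i|-e^{-\lambda h}\}}{\sum_{j=1}^Nj|\alpha_j|}.\tag{4}$$

**Lemma 1.** *Let Assumption 1 hold, let $K\ge3$ be an integer, and let $b=K\tau\le d/3$. Put $\Gamma=1$ if $\lambda_0$ is real, and $\Gamma=(1-e^{-\lambda b})/2$ otherwise. Suppose that*

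$$\Gamma\Big(e^{-2\lambda b}-\frac2K\Big)e^{\lambda(d-3b)}>1+\frac1\eta.\tag{5}$$

*Then, for $\omega=\nu=0$ and every causal controller, there are an initial history and a set $\mathcal T$ with intervals in $\{h,2h,\dots,Nh\}$ for which $(x,u,\hat u)$ is not subexponential.*

**Theorem 1.** *Let Assumption 1 hold and let*

$$1000\,n\,e^{-\lambda d/n}\le\lambda\tau\le\tfrac1{200}.$$

*Then no causal controller tolerates $\tau$, even if all transmission intervals are multiples of $\tau/(n+1)$. In particular, if $\lambda d\ge n\ln(2\cdot10^5n)$, then*

$$\overline\tau\le1000\,n\lambda^{-1}e^{-\lambda d/n}.$$

The constants are not optimized. They do not depend on the entries of $(C,F,G)$, so the estimator may be tuned to $d$ and $\tau$.

### 4.2 Obtaining MATIs via Predictor Feedback

Let $A_1=0$ and $G=0$. We use LTI controllers built on the classical predictor [14]:

$$\begin{aligned}\dot x_c&=A_cx_c+B_c\zeta,\qquad \bar y=C_cx_c,\qquad u=D_cx_c,\\ \zeta(t)&=e^{Ad}x(t)+\int_{t-d}^te^{A(t-s)}B\bar y(s)\,\mathrm ds.\end{aligned}\tag{6}$$

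These are controllers with delayed dynamics in the sense of [1]. The intended plant input is $y(t)=\bar y(t-d)$, and the input error is $\tilde e=C\hat u-y$. Differentiation gives

$$\dot\zeta=A\zeta+B\bar y+e^{Ad}(B\tilde e+\omega).\tag{7}$$

We call $\tau$ *achievable* if some controller (6) makes the loop with state $\chi=(x,x_c,\hat u)$ UGES and $\mathcal L_p$-stable with bias for every $p\in[1,\infty]$, uniformly over $\tau$-admissible sets. Every achievable $\tau$ is tolerated.

**Lemma 2.** *Suppose that the system matrix of $(\zeta,x_c)$ in (6)–(7) is Hurwitz. Suppose also that, for $\omega=\nu=0$, we have $\|\tilde e\|_{[t_0,\infty)}\le c\|\chi_{t_0}\|$, with one constant $c$ for all initial times, initial histories and $\tau$-admissible sets. Then $\tau$ is achievable.*

**Theorem 2.** *Consider the polynomial estimator of order $n$.*

*(a) If $A_1=0$ and $(A,B)$ is stabilizable, there is $c=c(A,B,n)>0$ such that $\tau$ is achievable whenever $\tau^n\|e^{Ad}\|<c$. Hence, if $\lambda>0$ is the spectral abscissa of $A$,*

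$$\lim_{d\to\infty}\frac{\ln\overline\tau}{d}=-\frac\lambda n.$$

*(b) For the scalar plant, $\tau$ is achievable whenever $(\lambda\tau)^ne^{\lambda d}<n!$.*

Since $(n!)^{1/n}\ge n/e$, the bound on $\overline\tau$ in Theorem 1 is sharp up to an absolute constant, jointly in $n$ and $d$.

### 4.3 The Exact Constant and Its Consequences

Put

$$\Theta_n=4\Big(\frac{(n+1)!}{2}\Big)^{1/n},\qquad\text{so that }\Theta_1=4\text{ and }\Theta_2=4\sqrt3.$$

**Theorem 3.** *Consider the scalar plant and fix $n$.*

*(a) For every fixed estimator of order $n$ that is both delay-free and nonexpanding, with $(C,F)$ observable,*

$$\lim_{d\to\infty}e^{\lambda d/n}\,\overline\tau=\frac{\Theta_n}{P(\lambda)^{1/n}}.$$

*(b) For each $d$, take the supremum of $\overline\tau$ over all nonexpanding estimators of order $n$, of any dimension and with any $G$. Then*

$$\lim_{d\to\infty}e^{\lambda d/n}\sup\overline\tau=\frac{\Theta_n}{\lambda}.$$

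*(c) If the supremum is taken over all estimators of order $n$ that satisfy Assumption 1, the upper limit is at most $2\Theta_n/\lambda$.*

The polynomial estimator attains the limit in (b). The controller that we construct does not send the Taylor polynomial of the intended input. It distorts that polynomial so that, to leading order, the mean error over a transmission interval is a Chebyshev polynomial in the unknown length of the interval.

**Remark 2 (The gap in [1]).** Take the scalar plant, the ZOH and $\omega=0$. Apply [1, Theorem 2] with $p=2$, $W=|\hat u-u(\cdot-d)|$, $H=\dot u(\cdot-d)$ and $L=0$. Its conditions reduce to $2\sqrt M\gamma_H\tau<\ln M$ for some $M>1$, that is, to $\tau<1/(e\gamma_H)$. The controllers of Theorem 2(b) admit values of $\gamma_H$ arbitrarily close to $\lambda e^{\lambda d}$. Thus [1] certifies every $\tau$ with $\lambda\tau e^{\lambda d}<1/e$. The gain bounds of Kao and Lincoln [15] and Mirkin [16] replace $1/e$ by $1$ and $\pi/2$, respectively. By Theorem 3, the best asymptotic constant is $4$.

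**Remark 3 (Delayed estimators).** On the actuator link, $\dot{\hat u}=G\hat u(t-d)$ cannot improve the constant $4$, however $G$ is tuned. The gains reported in [1] for estimators of this form concern sensor links and do not carry over to this setting.

**Corollary 1.** *Consider the scalar plant and fix $\tau_0>0$. The least order of an estimator that satisfies Assumption 1 and has $\overline\tau\ge\tau_0$ is*

$$(1+o(1))\,\frac{\lambda d}{\ln(\lambda d)}\qquad(d\to\infty).$$

Theorem 1 uses only the interval lengths $h,\dots,(n+1)h$, and the last of these cannot be omitted.

**Proposition 1.** *Consider the scalar plant, with transmissions attempted at the multiples of $h$ and at most $N_d$ successive dropouts.*

*(a) If $N_d\le n-1$, then for all $h$ and $d$ some causal controller keeps all signals bounded with the polynomial estimator of order $n$.*

*(b) If $N_d\ge n$, $(n+1)\lambda h\le1/200$ and $d$ is large enough, no causal controller does so with any estimator of order $n$ that satisfies Assumption 1.*

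Part (a) is the familiar mechanism of packetized predictive control [17].

**Remark 4 (Time invariance is essential).** A clock at the actuator removes the barrier by the usual buffering device. Let $\varrho\ge0$ be smooth, $2\tau$-periodic, zero on $[0,\tau]$ and not identically zero. Use $\dot{\hat u}_1=\dot\varrho(t)\hat u_2$ and $\dot{\hat u}_2=0$, and send $u(t-d)=U_k(\varrho(t),1)$ during period $k$. After start-up, $\hat u_1=U_k\varrho$ during period $k$ for every $\tau$-admissible set. The scalar plant can then be stabilized for any $d$, as in Proposition 1(a).

## 5 Numerical Example

Take the scalar plant with $\lambda=1$ and $d=10$. For $F=0$, apply Lemma 1 with

$$\tau=2\cdot10^{-4},\qquad K=45,\qquad N=10^4,\qquad E(S)=\frac{S^N-NS+N-1}{(S-1)^2}.$$

Here $E(1)=N(N-1)/2$ and $\sum_jj|\alpha_j|\le2N+(1-e^{-h})E(1)$. The right side of (5) is therefore below $20005$, while the left side exceeds $20100$. Together with Remark 2 and Theorem 2(b), this gives the following bounds.

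| Estimator | Method | Bound on $\overline\tau$ |
|---|---|---|
| ZOH | [1, Theorem 2] | $\ge1.67\cdot10^{-5}$ |
| $F=0$, any $G$ (includes ZOH) | Lemma 1 | $\le2\cdot10^{-4}$ |
| Polynomial, $n=2$ | Theorem 2(b) | $\ge9.5\cdot10^{-3}$ |
| Polynomial, $n=3$ | Theorem 2(b) | $\ge6.4\cdot10^{-2}$ |
| Polynomial, $n=8$ | Theorem 2(b) | $\ge1$ |

The asymptotic formula for the ZOH gives $4e^{-10}\approx1.82\cdot10^{-4}$. With $F=0$, no controller and no analysis improves the first row by more than a factor of $12$. A second-order estimator improves it by a factor above $500$.

## 6 Conclusion

For the estimators of Assumption 1, the order determines the best exponential rate at which the MATI of an actuator link decays with the delay. For stabilizable plants without internal delays, LTI predictors attain this rate, and nonlinear or time-varying controllers cannot improve it.

We have not closed the factor of two in Theorem 3(c). We have also not treated estimators that combine an unstable $F$ with $G\ne0$, estimators with internal delays other than $d$, or scheduling among several actuator links.

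## Appendix

### A.1 Proof of Lemma 1

**Step 1: reduction to one mode.** We construct an initial history, a vector $q$, a continuous scalar signal $z$ with $z(0)\ne0$, and a signal $v$ such that

$$\dot z(t)=\lambda_0z(t)+q^\top e^{F(t-t_i)}v(t_i),\qquad t\in(t_i,t_{i+1}),\ i\ge0.\tag{8}$$

They will have three properties:

1. $v=0$ on $[0,d-\tau]$.
2. The restriction of $v$ to $[0,t+d)$ is determined by $\mathcal T\cap[0,t]$.
3. If $(x,u,\hat u)$ is subexponential, so are $z$ and $v$.

Choose $g_p\ne0$ with $g_p^\top(\lambda_0I-A-e^{-\lambda_0d_p}A_1)=0$. The modal coordinate

$$z_p(t)=g_p^\top\Big(x(t)+\int_{t-d_p}^te^{\lambda_0(t-d_p-s)}A_1x(s)\,\mathrm ds\Big)$$

satisfies $\dot z_p=\lambda_0z_p+g_p^\top BC\hat u$. If $G=0$, take $z=z_p$, $v=u(\cdot-d)$, a zero history for $\hat u$, and a history for $x$ with $z_p(0)\ne0$.

If $G\ne0$, the estimator is nonexpanding. The equation

$$g_0\,g_p^\top BC=g^\top(\lambda_0I-F-e^{-\lambda_0d}G)$$

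for a scalar $g_0$ and a vector $g$ has a nonzero solution, because it has more unknowns than equations. Let $\dot\phi=F\phi+G\hat u(t-d)$ with $\phi(0)=0$, and put

$$v=u(\cdot-d)-\phi,\qquad z(t)=g_0z_p(t)+g^\top\Big(\phi(t)+\int_{t-d}^te^{\lambda_0(t-d-s)}G\hat u(s)\,\mathrm ds\Big).$$

Differentiation gives $\dot z=\lambda_0z+g^\top(\lambda_0I-F)(\hat u-\phi)$. The difference $\hat u-\phi$ flows with the matrix $F$ and is reset to $v(t_i)$. This proves (8) when $\hat u(0)=0$.

If $g_0\ne0$, use the same initial history as before. If $g_0=0$, then $g^\top G\ne0$ because $\lambda_0I-F$ is invertible. A suitable history of $\hat u$ supported in $[-\tau,0)$ then gives $z(0)\ne0$. Properties 1 and 2 follow from the definitions. Property 3 holds because $e^{Ft}$ grows at most polynomially.

When $\lambda_0$ is real, we choose all these quantities real.

**Step 2: extremal paths.** A *path* is an increasing sequence of nonnegative integers with steps of at most $N$. It represents transmissions at the corresponding multiples of $h$. Let $\xi_k=e^{-\lambda_0kh}z(kh)$. By (8), a step from $k$ to $k+j$ changes $\xi$ by

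$$\psi_k(j)=\int_0^{jh}e^{-\lambda_0(kh+s)}q^\top e^{Fs}v(kh)\,\mathrm ds.$$

The *value* of a path is the sum of these numbers over its steps. Values are always computed from the one signal $v$ that actually occurs.

Suppose first that $\lambda_0$ is real. Put $\Phi_0^+=\Phi_0^-=z(0)$ and

$$\Phi_k^+=\max_{1\le j\le\min\{N,k\}}\big(\Phi^+_{k-j}+\psi_{k-j}(j)\big),$$

and define $\Phi^-$ in the same way with a minimum. Let $M=(\Phi^++\Phi^-)/2$ and $R=(\Phi^+-\Phi^-)/2$. Since $\Phi^-_{k+j}-\Phi^-_k\le\psi_k(j)\le\Phi^+_{k+j}-\Phi^+_k$, we obtain

$$|\psi_k(j)-(M_{k+j}-M_k)|\le R_{k+j}-R_k,\qquad0\le j\le N.\tag{9}$$

For nonreal $\lambda_0$, carry out this construction separately for the real and imaginary parts. Call the results $(M',R')$ and $(M'',R'')$, and put $M=M'+\mathrm iM''$ and $R=R'+R''$. Then (9) holds again.

In both cases $r=(S-1)R$ is nonnegative, and $M_k$ and $R_k$ depend only on $v$ before time $kh$.

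**Step 3: eliminating the packet.** The entire function $\prod_i(e^{(s-\lambda_0)h}-\mu_i)$ is divisible by $P(s)$, so it vanishes at $F$. Hence $\prod_i(S-\mu_i)$ annihilates the sequence $j\mapsto\psi_k(j+1)-\psi_k(j)$. It follows that $\sum_j\alpha_j\psi_k(j)=0$ for every value of $v(kh)$. Since also $\sum_j\alpha_j=0$, (9) gives

$$|(\alpha(S)M)_k|\le\sum_{j=1}^N|\alpha_j|(R_{k+j}-R_k).\tag{10}$$

Let $U=\{i:|\mu_i|-e^{-\lambda h}>|1-\mu_i|\}$ and $\tilde\alpha(S)=E(S)\prod_{i\notin U}(S-\mu_i)$. Then $\tilde\alpha(1)\ne0$, and we define

$$m=\tilde\alpha(S)M/\tilde\alpha(1).$$

Thus $m_k$ is a fixed affine combination of $M_k,\dots,M_{k+N-1}$. It is real when $\lambda_0$ is real, because the condition defining $U$ is invariant under conjugation.

**Step 4: two options in each block.** Put $L=KN$, so that $Lh=b$. Let $a_i$ be the first minimizer of $R_{a+N}-R_a$ over $a\in\{iL,iL+N,\dots,(i+1)L-N\}$. Then $a_0=0$ by property 1, $a_{i+1}\ge a_i+N$, and

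$$R_{a_i+N}-R_{a_i}\le\tfrac1K(R_{(i+1)L}-R_{iL}).\tag{11}$$

Among the paths from $a_i$ to $a_{i+1}$, choose two whose values are farthest apart, breaking ties by a fixed rule. Write their values as

$$M_{a_{i+1}}-M_{a_i}+\beta_i\pm\delta_i.$$

Summing (9) along both paths gives

$$|\beta_i|\le R_{a_{i+1}}-R_{a_i}.\tag{12}$$

We claim that $|\delta_i|\ge Y_i$ in the real case and $|\delta_i|\ge Y_i/2$ otherwise, where

$$Y_i=R_{a_{i+1}}-R_{a_i}-\tfrac2K(R_{(i+1)L}-R_{iL}).$$

In the real case, follow the maximizing steps of $\Phi^+$ backwards from $a_{i+1}$ until reaching an index $k\in(a_i,a_i+N]$. Join $a_i$ to $k$ by one step. By (9), the value of this path is

$$\psi_{a_i}(k-a_i)+\Phi^+_{a_{i+1}}-\Phi^+_k\ge M_{a_{i+1}}-M_{a_i}+(R_{a_{i+1}}-R_{a_i})-2(R_{a_i+N}-R_{a_i}).$$

The same construction with $\Phi^-$ gives the symmetric upper bound, and (11) proves the claim. In the nonreal case, average the lower bounds on $|\delta_i|$ obtained from $R'$ and $R''$, and then apply (11).

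**Step 5: choosing the transmissions.** Let $\Lambda=\lfloor d/b\rfloor-2\ge1$. Then $(\Lambda+1)b\le d-b$ and $\Lambda b\ge d-3b$.

Suppose that $\mathcal T$ has been chosen up to time $a_ih\ge ib$, using the option with sign $\sigma_j$ in each block $j<i$. By property 2, $\psi_k$, $M_k$ and $R_k$ are now fixed for $k\le(i+\Lambda+1)L$. Hence both options of block $i$ are fixed, and so is

$$Z_i=m_{(i+\Lambda)L}+\sum_{j<i+\Lambda}\beta_j+\sum_{j<i}\sigma_j\delta_j.$$

Choose $\sigma_i\in\{-1,1\}$ to maximize $|Z_i+\sigma_i\delta_i|$, and transmit along the corresponding path. This defines $\mathcal T$ by induction. Property 1 gives $Z_0=z(0)$. Moreover,

$$Z_{i+1}=Z_i+\sigma_i\delta_i+\Delta_i,\qquad\Delta_i=m_{(i+\Lambda+1)L}-m_{(i+\Lambda)L}+\beta_{i+\Lambda}.\tag{13}$$

Since $\xi_{a_i}=M_{a_i}+\sum_{j<i}(\beta_j+\sigma_j\delta_j)$, we also have

$$Z_i=\xi_{a_i}+(m_{(i+\Lambda)L}-M_{a_i})+\sum_{j=i}^{i+\Lambda-1}\beta_j.\tag{14}$$

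**Step 6: contradiction.** Suppose that $z$ and $v$ are subexponential. Then $\xi_k$ and $\max_{j\le N}|\psi_k(j)|$ are $O(\theta^{-k})$ for every $\theta\in(1,e^{\lambda h})$. If the maximizing step into $k+1$ starts at $l$, then

$$\psi_k(1)\le\Phi^+_{k+1}-\Phi^+_k\le\psi_l(k+1-l)-\psi_l(k-l).$$

Analogous bounds hold for $\Phi^-$, and for each part in the nonreal case. Hence $\|r\|_\theta$, $\|(S-1)M\|_\theta$ and $\|(S-1)m\|_\theta$ are finite for all such $\theta$. By (12) and (14), $\theta^{iL}Z_i\to0$.

Take $\theta$ close to $e^{\lambda h}$ and put

$$\eta_\theta=\frac{|\tilde\alpha(1)|\prod_{i\in U}(|\mu_i|-\theta^{-1})}{\sum_jj|\alpha_j|}>0.$$

We have $\alpha(S)M=\tilde\alpha(1)\prod_{i\in U}(S-\mu_i)\,(S-1)m$. Therefore (1) and (10) give $\|(S-1)m\|_\theta\le\|r\|_\theta/\eta_\theta$. With (12) and $a_j\ge jL$, this yields

$$\sum_i\theta^{iL}|\Delta_i|\le\theta^{-\Lambda L}(1+1/\eta_\theta)\|r\|_\theta.\tag{15}$$

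Since $a_0=0$ and $a_{i+1}<(i+2)L$, we also have

$$\sum_i\theta^{iL}Y_i\ge(\theta^{-2L}-2/K)\|r\|_\theta.\tag{16}$$

In the real case $|Z_i+\sigma_i\delta_i|=|Z_i|+|\delta_i|$, and we put $\Gamma_\theta=1$. Otherwise the parallelogram law gives

$$|Z_i+\sigma_i\delta_i|\ge\max\{|Z_i|,|\delta_i|\}\ge\theta^{-L}|Z_i|+(1-\theta^{-L})|\delta_i|,$$

and we put $\Gamma_\theta=(1-\theta^{-L})/2$. In both cases, Step 4 and (13) imply

$$|Z_{i+1}|-\theta^{-L}|Z_i|\ge\Gamma_\theta Y_i-|\Delta_i|.$$

Multiply by $\theta^{iL}$ and sum over $i\ge0$. The left side telescopes to $-\theta^{-L}|z(0)|$. By (15) and (16),

$$\theta^{-L}|z(0)|+\Big[\Gamma_\theta\big(\theta^{-2L}-2/K\big)-\theta^{-\Lambda L}\big(1+1/\eta_\theta\big)\Big]\|r\|_\theta\le0.$$

As $\theta\uparrow e^{\lambda h}$, we have $\Gamma_\theta\to\Gamma$ and $\eta_\theta\to\eta$, so the bracket becomes positive by (5). This contradicts $z(0)\ne0$. Property 3 completes the proof. ∎

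### A.2 Proof of Theorem 1

Take $N=n+1$ and $E=1$. The coefficients of $\alpha$ are dominated in modulus by those of $(S+1)\prod_i(S+|\mu_i|)$. Differentiating this product at $S=1$ gives $\sum_jj|\alpha_j|\le(2n+1)\prod_i(1+|\mu_i|)$. Hence

$$\eta\ge\frac1{2n+1}\prod_{i=1}^n\frac{\max\{|1-\mu_i|,\ |\mu_i|-e^{-\lambda h}\}}{1+|\mu_i|}.\tag{17}$$

Each factor of the product is at least $(1-e^{-\lambda h})/4$. Indeed, $(1-\rho)/(1+\rho)$ decreases in $\rho\ge0$ and $(\rho-e^{-\lambda h})/(1+\rho)$ increases, and they meet at the value $(1-e^{-\lambda h})/(3+e^{-\lambda h})$.

Using $2n+1\le3^n$, $h\ge\tau/(2n)$ and $1-e^{-\lambda h}\ge0.99\lambda h$, we obtain

$$\eta\ge\Big(\frac{\lambda\tau}{25n}\Big)^n\ge40e^{-\lambda d}.$$

The hypothesis also implies $\lambda d>12$. Thus $(1+1/\eta)e^{-\lambda d}<0.026$.

Now let $K=\lceil0.2/(\lambda\tau)\rceil$. Then $K\ge40$, $0.2\le\lambda b\le0.205$ and $b\le d/3$. Consequently,

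$$\Gamma\big(e^{-2\lambda b}-2/K\big)e^{-3\lambda b}\ge0.09\cdot0.61\cdot0.54>0.029.$$

So (5) holds and Lemma 1 applies. A controller that tolerates $\tau$ also tolerates every smaller value, which gives the bound on $\overline\tau$. ∎

### A.3 Proof of Lemma 2

We use Datko's argument [18]. Constants denoted by $c$ are independent of $\mathcal T$, $t_0$ and the initial history. Let $\omega=\nu=0$ and $D=2d+\tau$. Since transmissions overwrite $\hat u$, Gronwall's inequality gives $\|\chi_t\|\le c\|\chi_{t_0}\|$ for $t_0\le t\le t_0+D$.

By the hypotheses, $X=(\zeta,x_c)$ and $\dot X$ have $\mathcal L_2$-norms of at most $c\|\chi_{t_0}\|$. For $t\ge t_0+D$, (3) and (6) give

$$\|\chi_t\|^2\le c\sup_{[t-D,t]}\|X\|^2\le c\int_{t-D}^t\big(\|X\|^2+\|\dot X\|^2\big).$$

Hence, for some constant $c_0$,

$$\sup_{t\ge t_0}\|\chi_t\|^2+\int_{t_0}^\infty\|\chi_t\|^2\,\mathrm dt\le c_0\|\chi_{t_0}\|^2.$$

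Applying the supremum bound from each initial time in $[t_0,t_0+T]$ and integrating gives $T\|\chi_{t_0+T}\|^2\le c_0^2\|\chi_{t_0}\|^2$. Choosing $T>c_0^2$ proves UGES.

The disturbance enters only the plant equation, so the response to it is an integral with an exponentially bounded kernel. Young's inequality gives $\mathcal L_p$-stability for all $p$. The noise adds the uniformly bounded term $e^{F(t-t_i)}\nu(t_i)$ to $\hat u$. This acts as a bounded plant disturbance and produces a constant bias. ∎

### A.4 Proof of Theorem 2

Here and in A.5, let $\omega=\nu=0$. Let $t_*$ be the first transmission at or after $t_0+d$, and let $I=[t_*,t_j]$ for an arbitrary later transmission $t_j$. On $[t_0,t_*]$, all signals are bounded by a constant times $\|\chi_{t_0}\|$.

(a) Take $u=x_c=(\bar y,\dots,\bar y^{(n-1)})$. Adding integrators at the input preserves stabilizability. We can therefore choose $\bar y^{(n)}$ as a linear function of $(\zeta,x_c)$, independent of $d$, that makes the matrix in Lemma 2 Hurwitz. For $w=y^{(n)}$, (7) gives

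$$\|w\|_I\le\gamma\|e^{Ad}\|\,\|\tilde e\|_I+c\|\chi_{t_0}\|,$$

with $\gamma$ independent of $d$. By Taylor's formula,

$$\tilde e(t)=-\int_{t_i}^t\frac{(t-s)^{n-1}}{(n-1)!}w(s)\,\mathrm ds,\qquad t\in[t_i,t_{i+1})\subset I.$$

Young's inequality yields $\|\tilde e\|_I\le(\tau^n/n!)\|w\|_I$. Thus Lemma 2 applies if $\gamma\|e^{Ad}\|\tau^n<n!$. The limit follows from Theorem 1 and $d^{-1}\ln\|e^{Ad}\|\to\lambda$.

(b) For a real Hurwitz polynomial $Q$, put $Q_1(s)=(Q(s)-Q(\lambda))/(s-\lambda)$. Use the controller

$$Q_1(\partial)\bar y=-Q(\lambda)\zeta,\tag{18}$$

whose state consists of the derivatives of $\bar y$ of orders below $\deg Q_1$. Applying $\partial-\lambda$ and using (7) gives

$$Q(\partial)\bar y=-Q(\lambda)e^{\lambda d}\tilde e.\tag{19}$$

In particular, the matrix in Lemma 2 is Hurwitz. For $Q(s)=(s+\kappa)^n(1+\kappa s)$ with $\kappa>0$, we have $|s^n/Q(s)|\le1$ on the imaginary axis. The argument of (a) therefore holds with $\gamma=Q(\lambda)$, which tends to $\lambda^n$ as $\kappa\downarrow0$. ∎

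### A.5 Proof of Theorem 3

Put $c_n=\Theta_n^{-n}=1/\big(2^{2n-1}(n+1)!\big)$. Throughout, $\tau=\Theta e^{-\lambda d/n}$ with $\Theta>0$ fixed and $d\to\infty$.

**Upper bounds.** Suppose that $\tau$ is tolerated along a sequence of delays tending to infinity, with estimators of order $n$ that satisfy Assumption 1. After passing to a subsequence and relabeling, either all roots $f_i$ converge or $|f_1|\to\infty$.

*Case 1: the roots converge.* Denote the limits again by $f_i$, and put

$$\Pi=\prod_{i=1}^n\max\{|\lambda-f_i|,\ \operatorname{Re}f_i\}.$$

For integers $1\le j_0<\dots<j_n\le N$, define

$$\alpha^0(S)=\sum_{i=0}^n\frac{S^{j_i}-1}{j_i\prod_{k\ne i}(j_i-j_k)}.$$

By the divided difference formula, $\sum_j\alpha_j^0j^l$ equals $0$ for $0\le l\le n$ and equals $1$ for $l=n+1$. Hence $\alpha^0=(S-1)^{n+1}E$ with $E(1)=1/(n+1)!$. Use this $E$ in (4). As $d\to\infty$, we have $h\to0$ and $\alpha\to\alpha^0$. Therefore

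$$\frac\eta{\tau^n}\longrightarrow\frac{\Pi}{(n+1)!}\Big(\sum_{i=0}^n\prod_{k\ne i}\Big|\frac{j_i-j_k}N\Big|^{-1}\Big)^{-1}.$$

For large $N$, the points $j_i/N$ can be placed arbitrarily close to $(1-\cos(i\pi/n))/2$. At the latter points $T_n(2s-1)$ alternates between $1$ and $-1$. There the sum in parentheses equals the leading coefficient of $T_n(2s-1)$, which is $2^{2n-1}$. The limit can thus be made arbitrarily close to $c_n\Pi$.

If $c_n\Pi\,\Theta^n>1$, we can fix $N$ and $K$ so large that (5) holds for all large $d$ in the sequence. This contradicts Lemma 1, so $\Theta\le\Theta_n\Pi^{-1/n}$.

For nonexpanding estimators, $\Pi=\prod_i|\lambda-f_i|\ge\lambda^n$, and $\Pi=P(\lambda)$ if the estimator is fixed. In general $\Pi\ge(\lambda/2)^n$. These are the three asserted upper bounds.

*Case 2: $|f_1|\to\infty$.* We show that this case cannot occur. Take $N=n+1$, $E=1$ and $h_0=\tau/N$. We may apply Lemma 1 with any step $h\in[h_0/2,h_0]$, since $Nh\le\tau$ is also tolerated. For $\mu=e^{a+\mathrm i\varphi}$ with $a,\varphi$ real,

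$$\frac{|1-\mu|}{1+|\mu|}\ge\max\{\tanh(|a|/2),\ |\sin(\varphi/2)|\}.$$

Choose $h$ to maximize $|\sin(h\operatorname{Im}f_1/2)|$. The first factor of the product in (17) is then at least an absolute constant times $\min\{1,h_0|f_1-\lambda|\}$. Every other factor is at least $(1-e^{-\lambda h})/4$. Hence $\eta/\tau^n\to\infty$, and (5) eventually holds with $K=3$. This again contradicts Lemma 1.

**Lower bounds.** It suffices to treat (a), since the polynomial estimator then gives (b). Let $c_nP(\lambda)\Theta^n<1$. Use (18) with

$$Q(s)=P(s+\kappa)(1+\kappa s)^2,$$

where $\kappa>0$ is so small that $c_nQ(\lambda)\Theta^n<1$. This polynomial is Hurwitz, and $x_c=(\bar y,\dots,\bar y^{(n)})$. Below, the constants in $O(\cdot)$ depend only on $P$ and $\kappa$.

Define

$$\Psi(s)=c_n\frac{\mathrm d}{\mathrm ds}\big[s\,T_n(2s-1)\big].$$

This polynomial has degree $n$ and satisfies $\Psi^{(n)}=1$. Its mean over $[0,s]$ has modulus at most $c_n$ for every $s\in(0,1]$.

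By observability, we may use $CF^l\hat u$, $0\le l<n$, as the coordinates of the estimator. In these coordinates, send

$$u_l=\bar y^{(l)}-\tau^{n-l}\Psi^{(l)}(0)\,P(\partial)\bar y,\qquad0\le l<n.$$

This is a linear function of $x_c$. Put $w=P(\partial)y$. On each interval $[t_i,t_{i+1})\subset I$,

$$P(\partial)\tilde e=-w,\qquad\tilde e^{(l)}(t_i^+)=-\tau^{n-l}\Psi^{(l)}(0)\,w(t_i)\quad(0\le l<n).$$

The function $e_0(t)=-\tau^n\Psi((t-t_i)/\tau)\,w(t_i)$ has the same initial derivatives and satisfies $P(\partial)e_0=-(1+O(\tau))w(t_i)$. With $V_i=\int_{t_i}^{t_{i+1}}|\dot w|$, variation of constants gives

$$|\tilde e-e_0|\le O(\tau^{n+1})|w(t_i)|+O(\tau^n)V_i.\tag{20}$$

Let $\bar e_i$ be the mean of $e_0$ on the interval. Put

$$e_2(t)=\int_{t_i}^t(e_0-\bar e_i),\qquad e_1=\bar e_i+\tilde e-e_0.$$

Then $\tilde e=e_1+\dot e_2$, and $e_2$ vanishes at every transmission. Moreover, $|\bar e_i|\le c_n\tau^n|w(t_i)|$ and $|e_2|\le O(\tau^{n+1})|w(t_i)|$.

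By the Cauchy–Schwarz inequality, the step function with values $V_i$ has norm at most $\tau\|\dot w\|_I$. The step function with values $w(t_i)$ therefore has norm at most $\|w\|_I+\tau\|\dot w\|_I$. Writing $J=(\|w\|_I^2+\kappa^2\|\dot w\|_I^2)^{1/2}$ and using (20), we obtain

$$\|e_1\|_I+\kappa^{-1}\|e_2\|_I\le\big(c_n\tau^n+O(\tau^{n+1})\big)J.\tag{21}$$

Since the estimator is nonexpanding, $|P(\mathrm i\Omega)/Q(\mathrm i\Omega)|\le(1+\kappa^2\Omega^2)^{-1}$ for real $\Omega$. Extend $e_1$ and $e_2$ by zero outside $I$. The extension of $e_2$ is absolutely continuous. Causality, (19) and Plancherel's theorem now give

$$J\le Q(\lambda)e^{\lambda d}\big(\|e_1\|_I+\kappa^{-1}\|e_2\|_I\big)+c\|\chi_{t_0}\|.\tag{22}$$

The loop gain in (21)–(22) tends to $c_nQ(\lambda)\Theta^n<1$. For each large $d$, it follows that $J$, and hence $\|\tilde e\|_I$, is at most a constant times $\|\chi_{t_0}\|$, uniformly in $I$ and $\mathcal T$. By Lemma 2, $\tau$ is achievable. ∎

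### A.6 Proof of Corollary 1

If $\overline\tau\ge\tau_0$, then $\tau=\min\{\tau_0/2,1/(200\lambda)\}$ is tolerated. Theorem 1 forces $n\ln(1000n/(\lambda\tau))>\lambda d$. Conversely, $n\ln(n/(e\lambda\tau_0))>\lambda d$ suffices by Theorem 2(b). Both thresholds for $n$ are asymptotic to $\lambda d/\ln(\lambda d)$. ∎

### A.7 Proof of Proposition 1

Part (b) is Theorem 1 with $\tau=(n+1)h$. For (a), put $x_k=x(kh)$, so that

$$x_{k+1}=e^{\lambda h}x_k+U_k,\qquad U_k=\int_0^he^{\lambda(h-s)}C\hat u(kh+s)\,\mathrm ds.$$

If $n$ consecutive integrals of this form vanish for a polynomial of degree at most $n-1$, the polynomial has $n$ zeros and is zero. Hence the packet for time $kh$ can encode any planned values of $U_k,\dots,U_{k+n-1}$. With at most $n-1$ successive dropouts, all planned values are realized exactly after start-up.

Fix an integer $\ell\ge n+d/h$, and plan zero values for $k<\ell$. For $k\ge\ell$, predict $x_k$ at time $(k-\ell)h$ from $x_{k-\ell}$ and the values already planned. Plan $U_k$ as $-e^{\lambda h}$ times this prediction. It is then available for every packet that must contain it. After start-up the predictions are exact, so $x$, $u$ and $\hat u$ vanish after a finite time. ∎

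## References

[1] D. Tolić and S. Hirche. Stabilizing transmission intervals for nonlinear delayed networked control systems [extended version]. arXiv:1604.04421, 2016.

[2] D. Nešić and A. R. Teel. Input-output stability properties of networked control systems. *IEEE Trans. Automat. Control*, 49, 2004.

[3] D. Carnevale, A. R. Teel and D. Nešić. A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems. *IEEE Trans. Automat. Control*, 52, 2007.

[4] W. P. M. H. Heemels, A. R. Teel, N. van de Wouw and D. Nešić. Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance. *IEEE Trans. Automat. Control*, 55, 2010.

[5] L. A. Montestruque and P. J. Antsaklis. Stability of model-based networked control systems with time-varying transmission times. *IEEE Trans. Automat. Control*, 49, 2004.

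[6] K. Liu, E. Fridman and L. Hetel. Networked control systems in the presence of scheduling protocols and communication delays. arXiv:1408.0147, 2014.

[7] D. Tolić. Stabilizing transmissions and delays in nonlinear networked control systems: Hybrid systems with memory and Lyapunov approach. *IEEE Conf. Decision and Control*, 2018.

[8] H. Yu and T. Chen. Periodic event-triggered networked control systems subject to large transmission delays. arXiv:2106.15806, 2021.

[9] R. H. Middleton and D. E. Miller. On the achievable delay margin using LTI control for unstable plants. *IEEE Trans. Automat. Control*, 52, 2007.

[10] D. E. Miller and D. E. Davison. Stabilization in the presence of an uncertain arbitrarily large delay. *IEEE Trans. Automat. Control*, 50, 2005.

[11] M. Wakaiki, K. Okano and J. P. Hespanha. Stabilization of systems with asynchronous sensors and controllers. arXiv:1601.07888, 2016.

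[12] K. Okano, M. Wakaiki, G. Yang and J. P. Hespanha. Stabilization of networked control systems under clock offsets and quantization. *IEEE Trans. Automat. Control*, 63, 2018.

[13] G. Ranade and A. Sahai. Control capacity. *IEEE Trans. Inform. Theory*, 65, 2019.

[14] Z. Artstein. Linear systems with delayed controls: A reduction. *IEEE Trans. Automat. Control*, 27, 1982.

[15] C.-Y. Kao and B. Lincoln. Simple stability criteria for systems with time-varying delays. *Automatica*, 40, 2004.

[16] L. Mirkin. Some remarks on the use of time-varying delay to model sample-and-hold circuits. *IEEE Trans. Automat. Control*, 52, 2007.

[17] D. E. Quevedo and D. Nešić. Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts. *IEEE Trans. Automat. Control*, 56, 2011.

[18] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.*, 3, 1972.
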